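# When disentangled representations are optimal among all neural codes for Hebbian multi-task learning

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Some neural populations represent latent variables along orthogonal axes, while others mix them nonlinearly or tile them with localized tuning curves. Which format lets a downstream neuron learn new tasks from the fewest examples? Wakhloo, Slatton and Chung argued for a disentangled code, but optimized only over codes that are linear in the latents up to Gaussian noise. We minimize the error of their Hebbian readout over all codes, with any nonlinearity, noise distribution and number of neurons. When the latents have large effective dimension, the disentangled code is optimal up to a vanishing relative error, uniformly in the sample size and the latent spectrum. If performance is limited by data, every near-optimal code has the same geometry. For isotropic latents of fixed dimension $d$ and many samples $p$, nonlinear codes do strictly better. The optimal error has order $1/p$ for $d=2$, $1/\sqrt{p\log p}$ for $d=3$, and $1/\sqrt p$ for $d\ge4$. We find the exact constants and codes that attain them.

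## 2 Introduction

An animal that has learned to judge the ripeness, size and distance of a fruit can quickly acquire new rules involving those quantities. How quickly depends on how they are represented. In some populations, latent variables move the activity along nearly orthogonal directions, a format called abstract or disentangled [2]. In others, they are mixed nonlinearly [3], or encoded by tuning curves at several spatial scales [4]. Nonlinear expansion can benefit Hebbian readouts [5], so a normative theory needs to compare these formats directly.

Wakhloo, Slatton and Chung [1] introduced a model in which this comparison can be made. A task is a random linear dichotomy of a Gaussian latent space, and a Hebbian readout learns it from $p$ examples. For responses that are jointly Gaussian with the latents, they expressed the error through four geometric statistics. They then minimized this expression, by an argument they describe as not fully rigorous, and obtained a disentangled code whose spectrum flattens as $p$ grows. However, a jointly Gaussian code is a linear function of the latents plus noise. The main alternatives to disentanglement are therefore absent from their optimization.

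Other work has explained how disentanglement arises. It appears in networks trained on many tasks [6]. It has been derived from optimal evidence accumulation [7], from task sparsity [8], and from the global minima and training dynamics of feedforward networks [9, 10]. Many energy-based coding problems can be solved by optimizing over representational similarities [11]. The closest result in spirit is that of Stiles and Wornell [12], who show that Gaussian encoders are optimal among all encoders for Gaussian regression tasks under an information budget. Their decoder is unrestricted and is not learned from samples. To our knowledge, the best code for a Hebbian readout trained on finitely many examples has not been determined.

We solve this problem in the model of [1], both for large latent dimension and for large sample size at fixed dimension. The difficulty is that the error of a general code is not a function of its covariances. A neuron that fires very strongly on very rare trials can dominate the covariance without affecting the error. A code with narrow tuning turns the Hebb rule into a nearest-neighbor rule, for which no Gaussian approximation holds. Our lower bounds cover these cases and require no moment assumptions.

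## 3 Results

### 3.1 Optimal representation of high-dimensional latent variables

Let the latents $z$ have covariance $\Omega$, with eigenvalues $\omega_i$ summing to one. Write $E^*$ for the infimum of the generalization error over all codes (Methods). Our main result (Theorem 1 in the Supplemental Material, SM) is

$$
E^*=(1+o(1))\,E_{\rm lin},\qquad 
E_{\rm lin}=\frac1\pi\arcsin\sqrt{\sum_i\frac{\omega_i}{1+\lambda\omega_i}},\qquad \lambda=\frac{2p}{\pi}. \tag{1}
$$

The $o(1)$ term vanishes as the participation ratio $\mathrm{PR}(\Omega)=1/\sum_i\omega_i^2$ grows, uniformly over all $p\ge1$ and all spectra. The same asymptotic error is attained by the $d$-neuron code

$$
x^\circ=(I+\lambda\Omega)^{-1/2}z. \tag{2}
$$

This is the code proposed in [1]. It places the principal latent variables on orthogonal axes, with variances $\omega_i/(1+\lambda\omega_i)$. The same form of spectral filter is the optimal preconditioner for linear attention in regression [14]. For isotropic latents, $E_{\rm lin}$ is the classical Hebbian learning curve [13]. What is new is that no other code can improve on it.

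Since (1) controls the relative error, it remains informative when $p$ is so large that the error is close to zero. For isotropic latents of large dimension, every code needs about $d/(2\pi E^2)$ examples to reach a small error $E$. A linear classifier that fits its training set needs only $O(dE^{-1}\log(1/E))$ [15]. Thus no representation can close the gap between Hebbian and error-correcting learning.

### 3.2 Geometry of near-optimal codes

Optimality predicts a geometry only if different geometries perform worse. We prove that they do whenever performance is limited by data, meaning that doubling $p$ lowers $E_{\rm lin}$ by a fixed factor. This holds, for example, if the $\omega_i$ are comparable and $p$ is at least of order $d$.

Under this condition, take any code whose error is $(1+o(1))E^*$. With probability tending to one, the dot product of its responses on two independent trials agrees with that of $x^\circ$, up to one global gain and a vanishing relative error (Theorem 2). Good performance therefore forces the representational similarity to be that of a linear, factorized code with the spectrum in (2).

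### 3.3 Optimal representation of low-dimensional latent variables

The assumption of large dimension cannot be dropped. Let the latents be isotropic, fix $d$, and put $c_d=\Gamma(d/2)/\big(\sqrt\pi\,\Gamma((d-1)/2)\big)$. As $p\to\infty$, the disentangled code has error $(c_d+o(1))/\sqrt p$. In contrast (Theorem 3),

$$
E^*=\begin{cases}
\dfrac1{2(p+1)}, & d=2,\\[3mm]
(1+o(1))\sqrt{\dfrac{\pi}{4p\log p}}, & d=3,\\[3mm]
(1+o(1))\dfrac{c_d}{c_{d-1}}\sqrt{\dfrac{d-3}{2\pi p}}, & d\ge4.
\end{cases} \tag{3}
$$

This is a strict improvement in each dimension. For $d=4$ it multiplies the required number of examples by $2/\pi$.

For $d=2$, the optimum is approached by arbitrarily narrow tuning. For $d\ge3$, the optimal similarity between two responses is the cotangent of the angle between their latents, with the singularity smoothed. This geometry is again forced by near-optimality.

Pairs of stimuli at angles between $\alpha$ and $2\alpha$ contribute an amount of order $\alpha^{d-3}$ to the mean square of the cotangent. Coarse scales therefore dominate when $d\ge4$. When $d=3$, all octaves between $p^{-1/2}$ and $1$ contribute equally, and an optimal code must use a growing number of scales at once.

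## 4 Discussion

Our results give a normative account of disentanglement in which nonlinear codes are allowed to compete. When many latent variables matter, the linear code is asymptotically optimal, and its geometry is necessary if data limit performance. The prediction of [1] that the neural spectrum flattens with experience thus does not depend on restricting the optimization to Gaussian codes.

The same objective selects other formats when few variables matter. Labels depend only on the direction of $z$, so $d=2$ describes a circular variable and $d=3$ a two-dimensional surface. The optimal codes are narrowly tuned in the first case and multiscale in the second. The latter recalls the modules of the entorhinal map [4], although our theorem does not predict periodic tuning. Singular kernels have been used for consistent nonparametric estimation [16], and fixed-dimension learning curves have been studied for particular kernels [17]. Here the kernel is the solution of the optimization.

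Our lower bounds use only the fact that the decision is the sign of $\sum_\mu y_\mu k(x_\mu,x_+)$ for some function $k$. They therefore also cover asymmetric similarities and softmax-weighted votes over labels with arbitrary embeddings.

The results do rely on Gaussian latents and on this form of readout. We have not determined the rate of convergence in (1). For anisotropic latents of fixed dimension we obtain the orders in (3), but not the constants.

## 5 Methods

### 5.1 Model of multi-task learning

We use the model of [1] without its assumption on the responses. Latents are drawn from $\mathcal N(0,\Omega)$, where $\Omega$ is positive definite and $\mathrm{Tr}\,\Omega=1$. We write $\varepsilon=\max_i\omega_i$. Since $1/\varepsilon\le\mathrm{PR}(\Omega)\le1/\varepsilon^2$, the participation ratio diverges exactly when $\varepsilon\to0$.

A *code* is any conditional distribution of $x\in\mathbb R^n$ given $z$, for any $n$. It may depend on $\Omega$ and $p$. A *trial* is a draw of $(z,x)$.

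A task $T\sim\mathcal N(0,I_d)$, training trials $(z_\mu,x_\mu)_{\mu\le p}$ and a test trial $(z_+,x_+)$ are drawn independently. Labels are $y=\operatorname{sgn}(T\cdot z)$, and the Hebbian prediction is

$$
\hat y_+=\operatorname{sgn}\sum_{\mu=1}^p y_\mu\,x_\mu\cdot x_+,
$$

with ties broken by a fair coin. The generalization error is $E_g=\mathbb P(\hat y_+\ne y_+)$, and $E^*$ is its infimum over codes.

We put $A=(I+\lambda\Omega)^{-1}$ and $b=\mathrm{Tr}(\Omega A)$. Then $x^\circ=A^{1/2}z$ and $E_{\rm lin}=\pi^{-1}\arcsin\sqrt b$.

### 5.2 Decomposition of the readout for an arbitrary code

Fix the test trial, and let $k=x\cdot x_+$ be its overlap with a fresh trial $(z,x)$. Define

$$
S(T)=\sum_\mu\operatorname{sgn}(T\cdot z_\mu)\,k_\mu,\qquad F(T)=\mathbb P(S(T)>0)+\tfrac12\mathbb P(S(T)=0).
$$

Thus $F(T)$ is the probability of answering $+1$ on task $T$. We write $E_+$ for the error conditional on the test trial.

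The overlap need not have any moments, so we trim it. Suppose $p\to\infty$, and choose $L\to\infty$ with $L=o(\sqrt p)$. Let $\tau\ge0$ be the least number with $\mathbb P(|k|>\tau)\le L/p$. Then $\mathbb P(|k|\ge\tau)\ge L/p$. Call a trial *large* if $|k|>\tau$, and define the *trimmed overlap*

$$
\kappa=\sqrt p\;k\,\mathbf 1\{|k|\le\tau\}.
$$

Multiplying $k$ by a positive constant does not change $F$. If $\tau>0$, we choose this constant so that

$$
\max\big(\mathbb E\kappa^2,\ \sqrt L\,\tau^2\big)=1.
$$

In every case $\|\kappa\|_2\le1$ and $\tau\le L^{-1/4}$. Finally, set

$$
M(T)=\sqrt p\;\mathbb E[\kappa\operatorname{sgn}(T\cdot z)],\qquad W=\kappa^2+p\,\mathbf 1\{|k|>\tau\}.
$$

Here $M(T)$ is the mean contribution to $S(T)$ from trials that are not large. The weight $W$ satisfies $0\le W\le p$ and $\mathbb EW\le L+1$.

Let $N$ be the standard normal distribution function. Both main lower bounds show that $N^{-1}(F)$ effectively changes no faster than $M$ between nearby tasks, and then bound the change in $M$.

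### 5.3 Optimal codes in fixed dimension

Let $\rho$ be the cosine of the angle between $z$ and $z_+$, and put $a_j=4^{-j}\binom{2j}{j}$. The finite-dimensional code

$$
x=\Big(\sqrt{a_j}\,(z/|z|)^{\otimes(2j+1)}\Big)_{j=0}^{p}\qquad\text{has overlap}\qquad K_p=\sum_{j=0}^pa_j\rho^{2j+1}. \tag{4}
$$

This is a Taylor polynomial of the cotangent $\rho/\sqrt{1-\rho^2}$.

---

# Supplemental Material

We work along sequences of problems and suppress the index. When we fix a code and a test trial, both may vary arbitrarily along the sequence, subject to $z_+\ne0$. The resulting limits are therefore uniform over codes and test trials.

## S1 Proof of the optimal error formula

**Theorem 1.** *For every $\eta>0$ there is $\varepsilon_0>0$ such that, for every $d$, every $\Omega$ with $\varepsilon\le\varepsilon_0$, and every $p\ge1$,*

$$
(1-\eta)E_{\rm lin}\le E^*\le E_g(x^\circ)\le(1+\eta)E_{\rm lin}.
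$$

**Proof.** It suffices to treat sequences with $\varepsilon\to0$. After passing to a subsequence, either $p\to\infty$ or $p$ is constant. We assume $p\to\infty$ in Steps 1–4.

### Step 1. Comparing the readout on two tasks

We use the Kolmogorov–Rogozin inequality in the following form [18]. Suppose $X_1,\dots,X_p$ are i.i.d. and $\mathbb P(X_1\notin I)\ge a/p$ for every closed interval $I$ of length $l$. Then $\mathbb P(\sum_\mu X_\mu\in I)\le C/\sqrt a$ for every such interval, with $C$ absolute.

The next lemma uses the notation of Section 5.2 and makes no assumption on $\Omega$.

**Lemma 1.** *There are nondecreasing, 1-Lipschitz functions $g_T:\mathbb R\to\mathbb R$, measurable in $T$, with the following property. Let $T,T'$ be deterministic sequences of tasks, and put*

$$
D=\{\operatorname{sgn}(T\cdot z)\ne\operatorname{sgn}(T'\cdot z)\},\qquad\Delta=M(T')-M(T).
$$

*Suppose that $\Delta$ is bounded and $\mathbb E[W\mathbf 1_D]\to0$.*

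*(i) If $M(T)/\sqrt p\to0$, then $F(T)=N(g_T(0))+o(1)$ and $F(T')=N(g_T(\Delta))+o(1)$.*

*(ii) If $|M(T)|/\sqrt p$ is bounded away from zero, then $|F(T')-F(T)|\le1-c_*+o(1)$, where $c_*>0$ is absolute.*

*Proof.* Use the same training trials for both tasks. The probability that some large trial lies in $D$ is at most $\mathbb E[W\mathbf 1_D]$. The other trials contribute to $S(T')-S(T)$ a sum with mean $\Delta$ and variance at most $4\mathbb E[\kappa^2\mathbf 1_D]$. Hence

$$
S(T')=S(T)+\Delta+o_P(1). \tag{S1}
$$

For (i), we distinguish three cases.

*Case $\tau=0$.* Here $S(T')=S(T)$ with probability tending to one. Take $g_T$ to be the constant $N^{-1}(F(T))$, after clipping $F(T)$ to $[1/p,1-1/p]$.

*Case $\tau=L^{-1/4}$.* Markov's inequality gives $\mathbb P(|k|>\tau/2)\le(L+4\sqrt L)/p\to0$. An interval of length $\tau/3$ either lies in $(-\tau,\tau)$ or misses $[-\tau/2,\tau/2]$. Either way, a summand of $S(T)$ falls outside it with probability at least $L/p$.

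By the Kolmogorov–Rogozin inequality, $S(T)$ lies in any such interval with probability $O(L^{-1/2})$. It therefore lies in any interval of bounded length with probability $O(L^{-1/4})$. By (S1), $F(T')-F(T)\to0$, and the same constant $g_T$ works.

*Case $0<\tau<L^{-1/4}$.* Here $\mathbb E\kappa^2=1$. Condition on which trials are large and on their values. Their number $J$ is $O_P(L)$. The other $p-J$ summands are i.i.d. and bounded by $\tau$. With $\pi_0=\mathbb P(|k|\le\tau)\to1$, their sum has variance

$$
\frac{p-J}{p\pi_0}\left(1-\frac{M(T)^2}{p\pi_0}\right)=1+o_P(1).
$$

Let $Y_T$ be the conditional mean of $S(T)$, and let $Z$ be an independent standard normal. Since $\tau\to0$, the Berry–Esseen theorem shows that the distribution functions of $S(T)$ and $Y_T+Z$ differ uniformly by $o(1)$. The density of $Y_T+Z$ is at most $1/\sqrt{2\pi}$. Thus (S1) gives (i) with

$$
g_T(a)=N^{-1}\big(\mathbb E\,N(Y_T+a)\big).
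$$

This function is nondecreasing. Its Lipschitz bound is a standard property of Gaussian smoothing [19]. The function $N'\circ N^{-1}$ is concave, so Jensen's inequality gives $\mathbb EN'(Y_T+a)\le N'(g_T(a))$, which says $g_T'\le1$.

For (ii), put $l=1+\sup|\Delta|$. By (S1),

$$
|F(T')-F(T)|\le\mathbb P(|S(T)|\le l)+o(1).
$$

An interval of length $2l$ either lies in $[-4l,4l]$ or misses $[-\tau,\tau]$. So if $\mathbb P(|k|>4l)\ge C_1/p$, for a large absolute constant $C_1$, the Kolmogorov–Rogozin inequality gives $\mathbb P(|S(T)|\le l)\le1/2$.

Otherwise, all $|k_\mu|$ are at most $4l$ with probability at least $e^{-C_1}-o(1)$. On that event,

$$
|S(T)-M(T)|\le4lJ+O_P(1)=o_P(\sqrt p).
$$

Hence $\mathbb P(|S(T)|>l)\ge e^{-C_1}-o(1)$. Take $c_*=\min(1/2,e^{-C_1})$. $\square$

Lemma 1 also applies to random tasks independent of the training trials, with boundedness and convergence understood in probability. A failure of that version would yield a deterministic sequence of tasks contradicting the lemma.

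### Step 2. The signal is locally linear

We will repeatedly use the following fact. Let $X$ be a Gaussian vector whose covariance has trace $1-O(\varepsilon)$ and eigenvalues $\sigma_i\le\varepsilon$. For each fixed $m$ and each unit vector $e$,

$$
\big\||X|-1\big\|_m+\|e\cdot X\|_m=O(\sqrt\varepsilon+|\mathbb EX|),\qquad\big\||X|^{-1}\big\|_m=O(1). \tag{S2}
$$

The first bound is Gaussian concentration. For the second, whatever the mean, we have for small $\varepsilon$

$$
\mathbb Ee^{-a|X|^2}\le\prod_i(1+2a\sigma_i)^{-1/2}\le(1+2a\varepsilon)^{-1/(4\varepsilon)}\le\Big(1+\frac a{2m}\Big)^{-m}.
$$

Integrating against $a^{m/2-1}\,da$ bounds $\mathbb E|X|^{-m}$.

Fix a code and a test trial, and take $L=\min(p,1/\varepsilon)^{1/4}$. Define

$$
\ell=\frac{z_+}{|z_+|},\qquad h=A\ell,\qquad\hat h=\frac h{|h|},\qquad\gamma=\sqrt{\lambda\,\hat h^\top\Omega\hat h}.
$$

Since $|h|^2(1+\gamma^2)=h^\top A^{-1}h=\ell\cdot h$, we may define $\varphi\in(0,\pi/2)$ by

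$$
\sin\varphi=\frac{\ell\cdot\hat h}{\sqrt{1+\gamma^2}}=\sqrt{\ell^\top A\ell}. \tag{S3}
$$

The normalized overlap of the code $x^\circ$ is the standard normal variable $\zeta=h\cdot z/\sqrt{h^\top\Omega h}$. For the code under study, put

$$
\beta=\mathbb E[\kappa\zeta]\in[-1,1].
$$

Choose a two-dimensional subspace $\Pi$ containing $\ell$ and $h$, and write $T=T_\Pi+T_\perp$. For a fixed $R>0$, let

$$
\mathcal R=\{|T\cdot\ell|\le R\sin\varphi,\ |T_\Pi|\le R\}.
$$

Write $T=T^*+s\hat h$ with $T^*\cdot\ell=0$. Both $\mathcal R$ and $s$ depend only on $T_\Pi$. On $\mathcal R$ we have $|s|\le R/\sqrt{1+\gamma^2}$, and so

$$
\delta:=|\Omega^{1/2}(T-T^*)|\le R\min(\varepsilon^{1/2},\lambda^{-1/2}). \tag{S4}
$$

**Lemma 2.** *Fix any sequence of values of $T_\Pi$ for which $\mathcal R$ holds, and let $D$ be the disagreement set of $T^*$ and $T$. Then, in probability over $T_\perp$,*

$$
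\mathbb E_{z,x}[W\mathbf 1_D]\to0,\qquad\frac{M(T^*)}{\sqrt p}\to0,\qquad M(T)-M(T^*)-\beta\gamma s\to0.
$$

*Proof.* For fixed $z$, the variable $T_\perp\cdot z$ is normal with standard deviation $|z_\perp|$. Hence

$$
q(z):=\mathbb P_{T_\perp}(z\in D)\le|(T-T^*)\cdot z|/|z_\perp|.
$$

By Hölder's inequality, (S2) and (S4), $\|q\|_4=O(\delta)=O(\varepsilon^{1/4}p^{-1/4})$. Also $\|W\|_{4/3}\le p^{1/4}(L+1)^{3/4}$. Therefore $\mathbb E[Wq]=O(L^{3/4}\varepsilon^{1/4})\to0$, which proves the first claim.

For the other claims, let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product over one trial. If $f$ is a random element of this space and $\tilde f$ is an independent copy, then

$$
\mathbb E|\langle\kappa,f\rangle|\le\big\|\mathbb E[f\operatorname{sgn}\langle\kappa,f\rangle]\big\|_2\le\big(\mathbb E|\langle f,\tilde f\rangle|\big)^{1/2}. \tag{S5}
$$

Put $u=\Omega^{-1/2}z$. For $r\in[0,1]$, let $t_r=\Omega^{1/2}(T^*+rs\hat h)$ and $\theta_r=t_r/|t_r|$. The vector $t_r$ satisfies the assumptions of (S2), and its mean has norm $O(\sqrt\varepsilon)$. Tildes will denote copies built from an independent $T_\perp$.

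Put $\rho=\theta_r\cdot\tilde\theta_{r'}$. By (S2), $\rho\to0$ in probability for each $r,r'$. Almost surely $|\rho|<1$ for all $r,r'$, because $T_\perp$ and $\tilde T_\perp$ are linearly independent.

We have $\langle\operatorname{sgn}(\theta_r\cdot u),\operatorname{sgn}(\tilde\theta_{r'}\cdot u)\rangle=\frac2\pi\arcsin\rho$. Applying (S5) to $f=\operatorname{sgn}(\theta_0\cdot u)$ proves the second claim.

For the third, subtract the linear part of the label:

$$
f_r=\operatorname{sgn}(\theta_r\cdot u)-\sqrt{2/\pi}\;\theta_r\cdot u.
$$

Then $\langle f_r,\tilde f_{r'}\rangle=\frac2\pi H(\rho)$, where $H(\rho)=\arcsin\rho-\rho$.

The derivative $\dot\theta_r$ is orthogonal to $\theta_r$ and has norm at most $\delta/|t_r|$. Thus $|\partial_r\rho|\le|\dot\theta_r|\sqrt{1-\rho^2}$, and likewise for $r'$. It follows that

$$
|\partial_r\partial_{r'}H(\rho)|\le\frac{\delta^2}{|t_r||\tilde t_{r'}|}\Big((1-\rho^2)|H''(\rho)|+H'(\rho)\Big)\le\frac{2\delta^2}{|t_r||\tilde t_{r'}|}\cdot\frac{|\rho|}{\sqrt{1-\rho^2}}.
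$$

The last fraction equals $|t_r\cdot\tilde\theta_{r'}|/|Pt_r|$, where $P$ projects orthogonally to $\tilde\theta_{r'}$. Condition on $\tilde t_{r'}$, and apply (S2) to $t_r$ and $Pt_r$. Hölder's inequality shows that the right side has expectation $O(\delta^2\sqrt\varepsilon)$, uniformly in $r,r'$.

Integrate over $r,r'$ and apply (S5) to $f=\sqrt p\,(f_1-f_0)$. Since $p\delta^2=O(1)$, we obtain

$$
M(T)-M(T^*)=\sqrt\lambda\;\mathbb E[\kappa u]\cdot(\theta_1-\theta_0)+o_P(1).
$$

The vector $v=t_1-t_0$ is deterministic and has norm $\delta$, and $\dot\theta_r=(v-(v\cdot\theta_r)\theta_r)/|t_r|$. By (S2), $\mathbb E|\dot\theta_r-v|=o(\delta)$ uniformly in $r$. Since $|\mathbb E[\kappa u]|\le1$, we may replace $\theta_1-\theta_0$ by $v$. Finally,

$$
\sqrt\lambda\;\mathbb E[\kappa u]\cdot v=\sqrt\lambda\,s\,\mathbb E[\kappa\,\hat h\cdot z]=\beta\gamma s.\qquad\square
$$

Define $g(T)=g_{T^*}(\beta\gamma s)$. Lemmas 1 and 2 give $\mathbb E_{T_\perp}|F(T)-N(g(T))|\to0$, uniformly on $\mathcal R$. Since $\mathbb P(\mathcal R)\le R\varphi$,

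$$
\mathbb E\big[\mathbf 1_{\mathcal R}\,|F(T)-N(g(T))|\big]=o(\varphi)\quad\text{for every fixed }R. \tag{S6}
$$

Moving $T$ along $\hat h$ leaves $T^*$ unchanged. Hence

$$
g(T+a\hat h)-g(T)\le\max(\beta,0)\,\gamma a\le\gamma a\qquad(a>0). \tag{S7}
$$

### Step 3. A slope bound in one direction forces errors

We pair up tasks so that the readout must fail on one member of each pair. This is a Gaussian version of the violated-pair argument used in monotonicity testing [20].

**Lemma 3.** *Let $\ell,\hat h$ be unit vectors with $\ell\cdot\hat h>0$, let $\gamma>0$, and put $\sin\varphi=\ell\cdot\hat h/\sqrt{1+\gamma^2}$. Suppose that $g$ is measurable and $g(T+a\hat h)-g(T)\le\gamma a$ for all $T$ and $a>0$. Then, with $\mathcal R$ as above,*

$$
\mathbb E\big[\mathbf 1_{\mathcal R}\,N\big(-\operatorname{sgn}(T\cdot\ell)\,g(T)\big)\big]\ge\Big(1-\frac{24}{R^2}\Big)\frac\varphi\pi.
$$

*Proof.* Let $Z$ be an independent standard normal. The left side is the probability that $T\in\mathcal R$ and that $g(T)+Z$ and $T\cdot\ell$ have different signs.

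Put $G=(T,Z)$ and $w=(\hat h,-\gamma)/\sqrt{1+\gamma^2}$. The score $g(T)+Z$ is nonincreasing along $w$, whereas $T\cdot\ell$ increases along $w$ at rate $\sin\varphi$. The reflection $G'=(T',Z')=G-2(w\cdot G)w$ has the same law as $G$.

Let $B$ be the event that $T\cdot\ell$ and $T'\cdot\ell$ have different signs. Their correlation is $\cos2\varphi$, so $\mathbb P(B)=2\varphi/\pi$. On $B$, the point with the positive label has a score no larger than the point with the negative label. At least one of them is misclassified. The left side is therefore at least

$$
\tfrac12\,\mathbb P(B,\ T\in\mathcal R,\ T'\in\mathcal R).
$$

The event $B$ depends only on the direction of a two-dimensional projection of $G$. Hence $\mathbb E[(e\cdot G)^2\mid B]\le2$ for every unit vector $e$. On $B$ we also have $|T\cdot\ell|\le2|w\cdot G|\sin\varphi$. Markov's inequality gives $\mathbb P(T\notin\mathcal R\mid B)\le8/R^2+4/R^2$. The same bound holds for $T'$ by symmetry. $\square$

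Combine Lemma 3 with (S6) and (S7), and then let $R\to\infty$. For every code and test trial,

$$
E_+\ge(1-o(1))\,\varphi/\pi. \tag{S8}
$$

### Step 4. The disentangled code attains the bound

For $x^\circ$, the overlap is a positive multiple of $\zeta=e\cdot u$, where $e=\Omega^{1/2}h/|\Omega^{1/2}h|$. Put $t=\Omega^{1/2}T$ and $\rho=e\cdot t/|t|$. Splitting each $u_\mu$ along $t$ shows that, given $T$, the score is a positive multiple of a variable distributed as

$$
\rho\Lambda+\sqrt{1-\rho^2}\,Z,\qquad\Lambda=p^{-1/2}\sum_\mu|\xi_\mu|. \tag{S9}
$$

Here $Z,\xi_1,\dots,\xi_p$ are independent standard normals. The sign of (S9) is that of $\Theta X+Z$, where

$$
X=\sqrt\lambda\;e\cdot t,\qquad\Theta=\frac{\Lambda}{\sqrt\lambda\,|Pt|},
$$

and $P$ now projects orthogonally to $e$.

Put $\sigma^2=\lambda h^\top\Omega h$. Then $X=T\cdot(\ell-h)/\sigma$ and $|h|^2+\sigma^2=\ell\cdot h=\sin^2\varphi$. It follows that $X+Z$ and $T\cdot\ell$ have correlation $\cos\varphi$. The rule $\operatorname{sgn}(X+Z)$ thus has error exactly $\varphi/\pi$.

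By the mean value theorem, the two rules disagree with probability

$$
\mathbb E|N(\Theta X)-N(X)|\le C\,\mathbb E\,\frac{|\Theta-1|\max(1,\Theta^{-3})}{1+X^2}.
$$

Write $X=\nu\xi$, with $\xi$ standard normal and $\nu=|\ell-h|/\sigma$. Given $\xi$, the vector $Pt$ satisfies the assumptions of (S2), with mean of norm at most $|\xi|\sqrt\varepsilon$. Also $\Lambda/\sqrt\lambda\to1$ in every $L^m$, and its negative moments stay bounded by the inequality of arithmetic and geometric means.

Hence the numerator has conditional mean $o(1)(1+|\xi|)^4$. Integrating over $\xi$ bounds the disagreement probability by $o(1)\min(1,1/\nu)$. Since $\sigma\le\sin\varphi$ and $|h|\le\sin\varphi$, we have $\min(1,1/\nu)\le2\sin\varphi$. Therefore

$$
E_+=(1+o(1))\,\varphi/\pi\quad\text{for the code }x^\circ. \tag{S10}
$$

### Step 5. Bounded sample size and the average over test trials

Suppose that $p$ is constant. The bound on $q$ in Lemma 2 still holds, and gives on $\mathcal R$

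$$
\mathbb E_{T_\perp}|F(T)-F(T^*)|\le p\,\mathbb Eq\to0.
$$

Take $g(T)=N^{-1}(F(T^*))$, after clipping $F$ to $[\varepsilon,1-\varepsilon]$. This function is constant along $\hat h$ and satisfies (S6), so (S8) follows as before. In (S9), $\rho\to0$ in probability, so the error of $x^\circ$ tends to $1/2$. Since $\sin^2\varphi\ge1/(1+\lambda\varepsilon)\to1$, (S10) holds as well.

It remains to average over $z_+$, for arbitrary $p$. We have $b\ge1/(1+\lambda\varepsilon)$, so

$$
\frac{\omega_i}{1+\lambda\omega_i}\le\varepsilon b\quad\text{for all }i. \tag{S11}
$$

Thus (S2) applies both to $z_+$ and to $A^{1/2}z_+/\sqrt b$. By (S3), $\sin\varphi/\sqrt b\to1$ in $L^1$. The function $\arcsin(a)/a$ is positive, bounded and uniformly continuous on $[0,1]$. Consequently

$$
\frac{\varphi}{\pi E_{\rm lin}}\to1\quad\text{in }L^1. \tag{S12}
$$

Averaging (S8) and (S10) proves the theorem. $\blacksquare$

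## S2 Uniqueness of the optimal geometry

**Theorem 2.** *Consider a sequence of problems with $\varepsilon\to0$ and*

$$
\liminf\frac{E_{\rm lin}(\Omega,p)}{E_{\rm lin}(\Omega,2p)}>1.
$$

*For any sequence of codes with $E_g/E^*\to1$, there is a deterministic sequence $\alpha>0$ such that two independent trials satisfy*

$$
\frac{x\cdot x_+}{\alpha\;z^\top Az_+}\to1\quad\text{in probability}.
$$

**Proof.** We first show that $\gamma$ stays away from zero. The hypothesis implies $b(p)-b(2p)\ge c\,b(p)$ for some $c>0$. By definition,

$$
\frac{\gamma^2}{1+\gamma^2}=\frac{\lambda\,z_+^\top A\Omega Az_+}{z_+^\top Az_+}.
$$

The denominator has mean $b$. The numerator has mean

$$
\sum_i\frac{\lambda\omega_i^2}{(1+\lambda\omega_i)^2}\ge b(p)-b(2p)\ge cb.
$$

By (S11), both have variance at most $2\varepsilon b^2$. So there is $\gamma_0>0$ such that $\gamma\ge\gamma_0$ with probability tending to one. Since $\gamma^2\le\lambda\varepsilon$, this also shows that $p\to\infty$.

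Next, (S8) holds uniformly, and $\mathbb E[E_+]/E_{\rm lin}\to1$ by Theorem 1. Together with (S12), these facts imply

$$
\pi E_+/\varphi\to1\quad\text{in probability}. \tag{S13}
$$

Fix $\beta_0\in(0,1)$, and consider any sequence of test trials with $\gamma\ge\gamma_0$ and $\beta\le\beta_0$. By (S7), Lemma 3 applies with $\beta_0\gamma$ in place of $\gamma$. The corresponding angle $\varphi'$ satisfies

$$
\frac{\varphi'}\varphi\ge\frac{\sin\varphi'}{\sin\varphi}=\sqrt{\frac{1+\gamma^2}{1+\beta_0^2\gamma^2}}\ge1+c',
$$

where $c'>0$ depends only on $\beta_0$ and $\gamma_0$. Since $\sin\varphi'\le\sin\varphi/\beta_0$, the new region $\mathcal R$ is covered by (S6) with $R/\beta_0$ in place of $R$. Hence $\liminf\pi E_+/\varphi\ge1+c'$ along this sequence.

Comparison with (S13) shows that $\beta\to1$ in probability. Therefore $\|\kappa-\zeta\|_2^2\le2-2\beta\to0$ in probability. Since $\zeta$ is standard normal, $\kappa/\zeta\to1$ in probability over both trials.

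Outside an event of probability at most $L/p$, the trimmed overlap equals $x\cdot x_+$ times a positive function of the test trial. The same relation holds between $\zeta$ and $z^\top Az_+$. So there is a positive function $a$ of one trial such that

$$
\frac{x\cdot x_+}{a(z_+,x_+)\;z^\top Az_+}\to1\quad\text{in probability}.
$$

Exchanging the two trials shows that $a(z,x)/a(z_+,x_+)\to1$ in probability. These two variables are independent and identically distributed. It follows that $a/\alpha\to1$ in probability, where $\alpha$ is a median of $a$. $\blacksquare$

## S3 Optimal geometry in fixed dimension

**Theorem 3.** *Fix $d\ge2$ and let $\Omega=I/d$.*

*(a) Equation (3) holds, for every $p$ if $d=2$ and as $p\to\infty$ if $d\ge3$. For $d\ge3$, the code (4) has $E_g/E^*\to1$.*

*(b) Let $d\ge3$ and $L=\log\log p$. For any sequence of codes with $E_g/E^*\to1$, the trimmed overlap satisfies $\big\|\kappa-K_p/\|K_p\|_2\big\|_2\to0$ in probability over the test trial.*

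*(c) The disentangled code has $E_g(x^\circ)\sim c_d/\sqrt p$, and $\lim E^*/E_g(x^\circ)<1$.*

*For any other fixed $\Omega$, the optimal error is within constant factors, depending on $\Omega$, of its isotropic value.*

**Proof.**

### Step 1. The circle

Let $d=2$. Given the latents, the responses are independent of $T$. No code can therefore beat the Bayes rule that observes the latents and the training labels.

Add the antipode of each training direction, with the opposite label. The posterior distribution of the boundary is uniform over the pair of antipodal gaps whose endpoints have different labels. The Bayes rule thus returns the label of the nearest of these $2p$ points.

Identify antipodes, and scale the resulting circle to have length one. The $p$ gaps have lengths $l_i$ with $\mathbb El_i^2=2/(p(p+1))$. An error requires the boundary and the test point to fall in the same gap, and then has conditional probability $1/4$. The Bayes error is

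$$
\tfrac14\sum_i\mathbb El_i^2=\frac1{2(p+1)}.
$$

The code $(z/|z|)^{\otimes(2j+1)}$ has overlap $\rho^{2j+1}$. As $j\to\infty$, its Hebbian prediction converges almost surely to the Bayes rule. This proves (3) for $d=2$.

### Step 2. The probability that a label changes

From now on let $d\ge3$. Fix the test trial, and put $v=z_+/|z_+|$. Up to a positive factor, $T=\theta+sv$. Here $\theta$ is uniform on the unit sphere of $v^\perp$, and $s$ is independent of $\theta$ with density

$$
f_d(s)=c_d(1+s^2)^{-d/2}.
$$

Hence

$$
E_+=\int_0^\infty f_d(s)\;\mathbb E_\theta\big[1-F(\theta+sv)+F(\theta-sv)\big]\,ds. \tag{S14}
$$

Let $\chi=\rho/\sqrt{1-\rho^2}$ be the cotangent of the angle between $z$ and $v$. It also has density $f_d$. For $s>0$, the tasks $\theta\pm sv$ disagree on $D=\{|\theta\cdot z|<s|v\cdot z|\}$, up to a null set.

Put $q_s(z)=\mathbb P_\theta(z\in D)$. A coordinate of $\theta$ has density $c_{d-1}(1-a^2)^{(d-4)/2}$ on $(-1,1)$. Therefore

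$$
q_s\asymp\min(1,s|\chi|),\qquad q_s\sim2c_{d-1}s|\chi|\quad\text{as }s|\chi|\to0. \tag{S15}
$$

Define

$$
\sigma_p^2=\begin{cases}\tfrac12\log p,&d=3,\\ \mathbb E\chi^2=1/(d-3),&d\ge4,\end{cases}\qquad s_p=\frac1{2c_{d-1}\sigma_p\sqrt p}.
$$

In this notation, (3) says that $E^*\sim\sqrt{2/\pi}\,c_ds_p$. We claim that for each fixed $r>0$,

$$
\|K_p\|_2\sim\sigma_p,\qquad\Big\|\sqrt p\,q_{rs_p}-r\frac{|K_p|}{\sigma_p}\Big\|_2\to0. \tag{S16}
$$

The coefficients $a_j$ decrease and are $O(j^{-1/2})$. Thus $K_p$ has the sign of $\chi$, and

$$
\big(1-e^{-p/(1+\chi^2)}\big)|\chi|\le(1-\rho^{2p+2})|\chi|\le|K_p|\le\min(|\chi|,C\sqrt p). \tag{S17}
$$

Let $s=rs_p$. On the set $|\chi|\le\sqrt p/\log p$, both $|K_p|$ and $q_s/(2c_{d-1}s)$ equal $(1+o(1))|\chi|$ uniformly. The expectation of $\chi^2$ over this set is $(1+o(1))\sigma_p^2$.

Off this set, both functions are $O(\min(|\chi|,\sqrt{p\log p}))$. The contribution to their mean squares is $o(1)$ if $d\ge4$, and $O(\log\log p)$ if $d=3$. In both cases it is $o(\sigma_p^2)$, which proves (S16).

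### Step 3. The lower bound

Take any sequence of codes and test trials, and let $L=\log\log p$. Write $a^+=\max(a,0)$, and now put

$$
\beta=\frac{\mathbb E\big[(\kappa\operatorname{sgn}\chi)^+\,|K_p|\big]}{\|K_p\|_2}\in[0,1].
$$

We show that along any subsequence with $\beta\to\beta_\infty$,

$$
\liminf\frac{E_+}{s_p}\ge\sqrt{\frac2\pi}\,\frac{c_d}{\beta_\infty}, \tag{S18}
$$

where the right side is infinite if $\beta_\infty=0$. It suffices to consider subsequences on which $E_+/s_p$ is bounded.

Fix $r>0$ and put $s=rs_p$. We check the hypotheses of Lemma 1 for $T=\theta-sv$ and $T'=\theta+sv$. Split the expectation according to whether $q_s\le L^{-2}$. By (S15) and the tail bound $\mathbb E[|\chi|;|\chi|>a]\le Ca^{2-d}$,

$$
\mathbb E_\theta\mathbb E[W\mathbf 1_D]=\mathbb E[Wq_s]\le\frac{L+1}{L^2}+Cp\,s^{d-1}L^{2(d-2)}.
$$

This tends to zero, because $ps^{d-1}=O(1/\log p)$ for every $d\ge3$.

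Next, $\Delta=2\sqrt p\,\mathbb E[\kappa\operatorname{sgn}(\chi)\mathbf 1_D]$. By (S16) and the Cauchy–Schwarz inequality,

$$
\mathbb E_\theta|\Delta|\le2r+o(1),\qquad\mathbb E_\theta\Delta^+\le2\sqrt p\;\mathbb E\big[(\kappa\operatorname{sgn}\chi)^+q_s\big]=2r\beta+o(1). \tag{S19}
$$

The tasks $\theta$ and $\theta-sv$ also disagree only within $D$. The same argument therefore gives $M(\theta-sv)-M(\theta)=O_P(1)$.

We claim that $M(\theta)/\sqrt p\to0$ in probability. Otherwise there are $\eta>0$ and a subsequence on which $\mathbb P_\theta(|M(\theta)|\ge\eta\sqrt p)\ge\eta$. By Lemma 1(ii), the expectation in (S14) at $s=rs_p$ then has lower limit at least $c_*\eta$, for every $r>0$. Fatou's lemma gives $E_+/s_p\to\infty$, a contradiction.

Lemma 1(i) now applies. An interval of length $a$ has standard normal measure at most $1-2N(-a/2)$. Hence

$$
1-F(\theta+sv)+F(\theta-sv)\ge2N(-\Delta^+/2)-o_P(1).
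$$

The function $N(-a)$ is decreasing and convex for $a\ge0$. By Jensen's inequality and (S19), the expectation in (S14) is at least $2N(-r\beta)-o(1)$. A second use of Fatou's lemma gives

$$
\liminf\frac{E_+}{s_p}\ge c_d\int_0^\infty2N(-r\beta_\infty)\,dr,
$$

which is (S18). Since $\beta_\infty\le1$, we obtain $E_+\ge(1-o(1))\sqrt{2/\pi}\,c_ds_p$ uniformly over codes and test trials.

### Step 4. The upper bound

Use the code (4). Its overlap is odd under reflection across $v^\perp$ and invariant under orthogonal maps fixing $v$. On the task $\theta+sv$ with $s>0$, each summand of the score therefore has mean

$$
m(s)=\mathbb E\big[|K_p|\,q_s\big]
$$

and second moment $\|K_p\|_2^2$. The reflection also gives $F(\theta-sv)=1-F(\theta+sv)$.

By (S16), $\sqrt p\,m(rs_p)/\|K_p\|_2\to r$. Lindeberg's condition follows from (S17). For $d\ge4$ the summands are dominated by $|\chi|\in L^2$, and for $d=3$ they are bounded by $C\sqrt p=o(\sigma_p\sqrt p)$. Thus

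$$
1-F(\theta+rs_pv)\to N(-r).
$$

To integrate this limit, we use Chebyshev's inequality:

$$
1-F(\theta+sv)\le\frac{\|K_p\|_2^2}{p\,m(s)^2}.
$$

If $s\le p^{-1/4}$, then (S15) and (S17) give

$$
m(s)\ge cs\,\mathbb E[\chi^2;|\chi|\le p^{1/4}]\ge c's\sigma_p^2.
$$

So in this range the error at $s=rs_p$ is at most $\min(1,C/r^2)$. If $s>p^{-1/4}$, then $m(s)\ge c\min(s,1)$, and the total contribution to (S14) is $O(\sigma_p^2p^{-3/4})=o(s_p)$. Dominated convergence yields

$$
\frac{E_g}{s_p}\to c_d\int_0^\infty2N(-r)\,dr=\sqrt{\frac2\pi}\,c_d.
$$

This completes (a).

### Step 5. The remaining claims

For (b), the uniform lower bound and $E_g/E^*\to1$ imply that $E_+/E^*\to1$ in probability. By (S18), $\beta\to1$ in probability. Since $\|\kappa\|_2\le1$, the positive part of $\kappa\operatorname{sgn}\chi$ then approaches $|K_p|/\|K_p\|_2$ in $L^2$, and the negative part tends to zero in $L^2$. This proves (b).

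For (c), the Hebbian weight vector of $x^\circ$ is proportional to $\Lambda T/|T|+\xi$. Here $\Lambda$ is as in (S9), and $\xi$ is an independent standard Gaussian vector in $T^\perp$. Since $\mathbb E|\xi|=\sqrt{2\pi}\,c_d$,

$$
E_g(x^\circ)=\frac1\pi\,\mathbb E\arctan\frac{|\xi|}\Lambda\sim\frac{\mathbb E|\xi|}{\pi\sqrt\lambda}=\frac{c_d}{\sqrt p}.
$$

Thus $E^*/E_g(x^\circ)\to0$ for $d\le3$. For $d\ge4$ the limit is $\sqrt{d-3}/\mathbb E|\xi'|$, where $\xi'\sim\mathcal N(0,I_{d-2})$. The Gaussian Poincaré inequality is strict for non-affine functions, so $\operatorname{Var}|\xi'|<1$. Hence $(\mathbb E|\xi'|)^2>d-3$, and the limit is less than one.

Finally, for general $\Omega$, use the variables $u=\Omega^{-1/2}z$ and $t=\Omega^{1/2}T$. The latents are now isotropic, and the class of codes is unchanged. The density of $t/|t|$ on the sphere lies between two positive constants depending only on $\Omega$. The error of every code therefore lies within these factors of its error in the isotropic problem. $\blacksquare$
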